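# Online Clustering of Misspecified Bandits without Regularity Assumptions: Polynomial Time for Few Clusters, Hardness for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits (CB) speeds up linear contextual bandits by pooling the data of users who share a preference vector. Efficient CB algorithms rely on regularity conditions: separated clusters, well-conditioned arm features, and arms drawn in the same way for every user. We ask what can be done in polynomial time without any of them. In our model, each round's user and arm set come from an arbitrary unknown joint distribution, and rewards may deviate from linearity by $\epsilon$.

For $u$ users, $m$ clusters, dimension $d$ and $K$ arms, we give an algorithm, TPEEL, with regret

$$\tilde O\Big(2^{O(m)}\sqrt{\min\{K,d\}}\,\big(\epsilon T+\sqrt{uT}\big)+d^{O(m)}\sqrt T\Big).$$

It runs in polynomial time for every fixed $m$. For fixed $m$ and $K$, it is minimax optimal up to a logarithmic factor once $u\ge d^{O(m)}$.

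We also show that the exponent must grow with $m$. If continuous LWE is exponentially hard, near-optimal regret needs time $d^{\Omega(\sqrt m/\log m)}$. If LPN is subexponentially hard, it needs superpolynomial time even for exactly linear rewards and polylogarithmically many clusters.

## 1 Introduction

In a linear contextual bandit, an agent repeatedly chooses among arms described by feature vectors and receives noisy linear rewards. A recommender system faces one such problem per user. Clustering of bandits [10] assumes that the users fall into a few unknown groups with common preferences, so that a preference vector should be paid for once per group. Wang et al. [26] extended the model to misspecified rewards.

The guarantees in this line of work rest on strong conditions. The cluster vectors must be separated, and the arms of all users must come from one distribution whose covariance has a large minimum eigenvalue. Each user's vector can then be estimated from that user's own data, well enough to identify the cluster. This fails when features depend on the user, because each user may reveal a different small part of the feature space. Gentile et al. [10] asked whether their statistical assumptions can be removed. Li et al. [19] weakened them, but still need a gap and diverse contexts.

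Without these conditions there are two baselines. Take $K=2$ and ignore logarithms.

- Learning every user separately is efficient and has regret $\epsilon T+\sqrt{udT}$.
- SquareCB [8, 9], with exponential weights over a cover of all clustered models, has regret $\epsilon T+\sqrt{(u+md)T}$. It takes exponential time.

Clustering is therefore worth a factor of up to $\sqrt d$, and the question is whether an efficient algorithm can collect it. To our knowledge, this was open even for two clusters and $\epsilon=0$.

### 1.1 Our Contributions

**A New Algorithm.** TPEEL never computes a clustering. It represents all $m$ cluster vectors by one tensor, found by an eigenvector computation. Each user decodes a list of candidates from the tensor. The algorithm then retires users in proportion to their weight in that computation, and repeats.

**Optimal Regret without Regularity.** TPEEL needs no gap, eigenvalue bound or tail condition. Arrivals need not be uniform, and arms may depend on the user. For fixed $m$ and $K$ and polynomially many users, it attains the minimax rate up to a logarithmic factor (Theorem 5.1).

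**A Computational Lower Bound.** Under cryptographic assumptions, no algorithm attains this rate in time polynomial in both $d$ and $m$ (Theorem 5.4). Together, the two theorems place the computational cost of optimal collaboration between $d^{\Omega(\sqrt m/\log m)}$ and $d^{O(m)}$.

## 2 Related Work

Our work is related to three lines of research.

**Clustering of bandits.** The works [10, 18, 19, 26] recover the clusters under gap and diversity conditions. The work [11] allows poorly separated clusters but keeps a diversity condition. Gap-free bounds are known when all users share one finite set of featureless arms [17, 20]. The multi-task algorithm of [12] allows general arm sets but is not computationally efficient. Misspecification for a single user is studied in [8, 16].

**Mixed regression from batches.** The works [13, 15] learn several regression vectors from many small batches, assuming well-conditioned, light-tailed covariates. Our Lemma 5.5 is a prediction guarantee for this problem with an arbitrary covariate distribution on the unit ball for each batch. It builds on several known ideas:

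- encoding a union of subspaces by a product of linear forms [1, 25];
- removing high-leverage points with a volume argument [7];
- sampling by leverage [22];
- learning one region of the data at a time [5].

The two-scale tensor test, its decoder and the acceptance rule are new. Our reduction from regret to offline regression follows [21, 27] and uses the log-determinant design of [8].

**Hardness of learning.** Deriving hardness from a decryption function goes back to [14]. Our LPN encoder uses Daniely's polynomial for a majority of parities [4]. Our lattice encoder uses polynomial features in the manner of [6, 23]. Those works need adversarial or Massart label noise to cover the examples on which the polynomial fails. We show that a few clusters can cover them instead.

## 3 Problem Setup

We write $[n]=\{1,\dots,n\}$. For a symmetric matrix $M$, let $M[z]=z^\top Mz$, and let $\|z\|_M^2=M[z]$ when $M\succeq0$. Constants $C,c$ and those in $O(\cdot)$ are absolute unless stated otherwise. Numerical steps are performed to polynomial precision, and we ignore rounding.

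There are $u$ users and unknown vectors $\theta^1,\dots,\theta^m$ in the unit ball of $\mathbb R^d$, with $d\ge2$. User $i$ has preference vector $\theta_i=\theta^{j(i)}$ for an unknown $j(i)\in[m]$. At round $t\in[T]$, a user $i_t$ arrives with a set $\mathcal A_t$ of at most $K$ vectors in the unit ball. The agent chooses $x_t\in\mathcal A_t$ and receives $r_t\in[-1,1]$.

**Assumption 3.1 (Stochastic contexts).** The pairs $(i_t,\mathcal A_t)$ are i.i.d. from an arbitrary unknown distribution.

**Assumption 3.2 (Bounded misspecification).** Given the past, the law of $r_t$ depends only on $(t,i_t,x_t)$. Its mean $\mu_t(i_t,x_t)$ satisfies $|\mu_t(i,x)-x^\top\theta_i|\le\epsilon\le1$ for every arm $x$ that can be offered to user $i$.

**Remark 1.** The agent knows $T$ and upper bounds $m$ and $\epsilon$. Users whose vectors are within distance $\epsilon$ of a cluster center are also covered, since the difference is a deviation of size at most $\epsilon$.

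The goal is to minimize

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}\mu_t(i_t,x)-\mu_t(i_t,x_t)\Big).$$

Throughout, $\kappa=\min\{K,d\}$ and $L=1+\log(duT)$.

## 4 Algorithm

This section presents "Tensor PEELing" (TPEEL, Algorithm 1) and its estimator (Algorithm 2). Choose large constants $C_0,C_1,C_2,C_3$, in this order, and set

$$D=(d+1)^m,\quad \Lambda=d^{C_1m},\quad \lambda=C_2mL,\quad \omega=32\Lambda^6D,\quad \tau=\frac{\Lambda^{-3}}{\omega D+1},$$

$$\sigma=2(4500\cdot17^2)^m,\qquad s_*^2=2\cdot17^{2m}\sigma,\qquad \mathcal E(N)=2^{C_3m}\Big(\epsilon^2+\frac{uL}N\Big)+\frac{d^{C_3m}L}N .$$

We have not optimized these constants.

> **Algorithm 1: TPEEL**
>
> Start with $\hat\theta_i=0$ for all $i$. For epochs $e=1,2,\dots$ of length $2^e$:
>
> 1. Set $\gamma_e=\sqrt{\kappa/\mathcal E(2^e)}$.
> 2. In each round, draw $x_t$ from a distribution $p$ on $\mathcal A_t$ that satisfies (1) for $i=i_t$.
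> 3. At the end of the epoch, recompute all $\hat\theta_i$ by running Algorithm 2 on this epoch's data.

**Recommendation.** Let $V_p=\mathbb E_{x\sim p}xx^\top$. We require that $V_p$ has range $\operatorname{span}\mathcal A_t$ and that

$$\|x\|^2_{V_p^\dagger}\le2\kappa+\gamma_e\big(\mathbb E_{x'\sim p}\,x'-x\big)^\top\hat\theta_i\qquad\text{for all }x\in\mathcal A_t. \tag{1}$$

Consider the concave function $\log\det V_p+\gamma_e\mathbb E_p x^\top\hat\theta_i$, with the determinant taken on the span. Its optimality condition is (1) with $\dim\operatorname{span}\mathcal A_t\le\kappa$ in place of $2\kappa$. So a suitable $p$ can be found in polynomial time [8].

**Local Statistics.** Given $N$ rounds, split them into blocks $k=0,\dots,m+1$ of $\lfloor N/(m+2)\rfloor$ rounds each. Let $X_{i,k}$ and $r_{i,k}$ be the design matrix and reward vector of user $i$ in block $k$. Let $n_i$ be the user's total number of rounds. Define

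$$V_{i,k}=X_{i,k}^\top X_{i,k}+\lambda I,\qquad \beta_i=\lambda+n_i\epsilon^2,\qquad W_i=V_{i,0}/\beta_i,\qquad \|\cdot\|_i=\|\cdot\|_{W_i}.$$

The *pilot* $\tilde\theta_i$ is the least-squares fit to block 0 over the unit ball. Its confidence set is

$$\mathcal B_i=\{\theta:\ \|\theta\|_2\le1,\ \|\theta-\tilde\theta_i\|_i^2\le C_0(1+d/\beta_i)\}.$$

The pilot's squared error in $\|\cdot\|_i$ can grow linearly with $d$. We aim for an average squared error that does not depend on $d$.

**Lifting.** For $(a,b)\in\mathbb R\times\mathbb R^d$, define the quadratic forms

$$E[a,b]=a^2,\qquad M_i(\theta,s)[a,b]=s^2a^2+\|b-a\theta\|_i^2 .$$

On the space $(\mathbb R^{d+1})^{\otimes m}$, define

$$\Phi_i(\theta,s)=M_i(\theta,s)^{\otimes m},\qquad S_i=\Phi_i(\tilde\theta_i,1),$$

$$\Psi_i(\theta,s)=s^2\sum_{k=1}^mM_i(\theta,s)^{\otimes(k-1)}\otimes E\otimes M_i(\theta,s)^{\otimes(m-k)}.$$

The tensor $P^*=(1,\theta^1)\otimes\dots\otimes(1,\theta^m)$ has $\Phi_i(\theta_i,s)[P^*]=\prod_j(s^2+\|\theta^j-\theta_i\|_i^2)$. One factor equals $s^2$, so

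$$\Phi_i(\theta_i,s_*)[P^*]\ge s_*^2\,\Phi_i(\theta_i,1)[P^*]\qquad\text{for every user }i. \tag{2}$$

This is our only use of the cluster structure.

The forms in (2) are unknown, so we estimate them. For $k\in[m]$, let $H^\circ_{i,k}$ be $X_{i,k}V_{i,k}^{-1}X_{i,k}^\top$ with its diagonal set to zero. Define

$$\hat Q_{i,k}[a,b]=\frac{H_{i,k}^\circ[a\,r_{i,k}-X_{i,k}b]+2\lambda\|b\|_2^2}{\beta_i}+5a^2,\qquad \hat F_i(s)=\bigotimes_{k=1}^m\big(\hat Q_{i,k}+s^2E\big).$$

**Decoding.** Let $\mathcal G$ be the set of integer multiples of $d^{-1/2}$ of absolute value at most $\sqrt{2C_0d}+1$. Let $\mathcal F_i$ consist of the $O(d^2)$ linear functionals

$$(a,b)\mapsto a,\qquad (a,b)\mapsto\big(W_i^{1/2}(b-a\tilde\theta_i)\big)_l-ga\quad(l\in[d],\ g\in\mathcal G).$$

Given a tensor $P$, contract all slots but one with functionals from $\mathcal F_i$, in every possible way. Each contraction gives a vector $(a,b)$. If $a\ne0$, project $b/a$ onto $\mathcal B_i$ in the norm $\|\cdot\|_i$. The list $\mathcal L_i(P)$ consists of these projections and $\tilde\theta_i$. It has at most $\Lambda$ entries.

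> **Algorithm 2: The peeling estimator**
>
> If $N<m+2$, return zeros. If $d\le s_*^2$, return the pilots. Otherwise set $U=[u]$ and repeat the following until $U$ is empty. To *retire* a user is to fix that user's output and remove the user from $U$.
>
> 1. Set $S=\sum_{i\in U}S_i$ and $\ell_i=\operatorname{tr}(S^{-1}S_i)$.
> 2. If some $\ell_i>\tau$, retire the first such user with the pilot and start the next iteration.
> 3. Mark each $i\in U$ as a *probe* independently with probability $\omega\ell_i$. For $s\in\{1,s_*\}$, set $\hat G(s)=\sum_{\text{probes }i}\hat F_i(s)/(\omega\ell_i)$.
> 4. Let $P$ maximize $(\hat G(s_*)-\sigma\hat G(1))[P]$ subject to $S[P]=1$.
> 5. For each $i\in U$, let $\hat\theta_i$ minimize $\|r_{i,m+1}-X_{i,m+1}\theta\|_2$ over $\theta\in\mathcal L_i(P)$. Set $h_i=\Psi_i(\hat\theta_i,s_*)[P]$.
> 6. *Accept* each $i\in U$ independently with probability $h_i/(\Lambda\tau\beta_i)$. Retire accepted users with output $\hat\theta_i$.
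> 7. Retire the remaining probes, and then the first remaining user if there is one, with their pilots.

**Peeling.** Step 4 enforces a version of (2) only after summing over users. The summands can differ by factors polynomial in $T$, so $P$ may say nothing about most users. The score $h_i$ is a computable measure of how much $P$ says about user $i$. Step 6 accepts users in proportion to it, and the others wait for a later tensor.

## 5 Theoretical Analysis

This section states the main results and sketches the upper bound. Complete proofs are in the Appendix.

**Theorem 5.1 (Regret upper bound).** *Under Assumptions 3.1 and 3.2, TPEEL satisfies*

$$R(T)\le2^{O(m)}\sqrt\kappa\,\epsilon T+2^{O(m)}\sqrt{\kappa uTL}+d^{O(m)}\sqrt{TL}. \tag{3}$$

*Its running time is $T\cdot\mathrm{poly}(d,K,L)+u^2d^{O(m)}\mathrm{poly}(L)$.*

**Discussion and Comparison.** The first term of (3) is the price of misspecification. The second is the cost of matching users to clusters. The third is the cost of learning the shared structure, and it depends on $u$ only through $L$.

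- For fixed $m$ and $K$ and $u\ge d^{Cm}$, the bound is $O(\epsilon T+\sqrt{uTL})$. Every algorithm has regret $\Omega(\epsilon T+\sqrt{uT})$ when $m,K\ge2$ and $T\ge u$ (Appendix B.4).
- When $u\ge d^{Cm}$, the running time is a polynomial in $(u,d,K,T)$ whose degree does not depend on $m$.
- The bound of [26] contains $\epsilon T\sqrt{md\log T}$, plus terms that diverge as the gap or the minimum eigenvalue vanishes. For fixed $m$ and $K$, our coefficient of $\epsilon T$ is a constant. When their assumptions hold, their $\sqrt T$ term is smaller than ours.

The lower bound uses one of two cryptographic assumptions. Each says that a *planted* sample oracle cannot be told apart from a *null* oracle with advantage $1/10$, for all large $n$.

**Assumption 5.2 (Subexponential LPN).** A planted sample is $(a,b)$, where $a$ is uniform in $\{\pm1\}^n$ and $b$ is $\prod_{l\in J}a_l$ flipped with probability $1/4$. The secret $J\subseteq[n]$ is uniform. In a null sample, $b$ is an independent uniform sign. For some $\alpha\in(1/2,1)$, circuits of size $2^{n^\alpha}$ cannot distinguish the two.

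**Assumption 5.3 (Exponential continuous LWE).** A planted sample is $(a,b)$, where $a\sim\mathcal N(0,I_n)$ and $b=6\sqrt n\,w^\top a+\zeta \bmod 2\pi$ with $\zeta\sim\mathcal N(0,1)$. The secret $w$ is a uniform unit vector. In a null sample, $b$ is independent and uniform. For some $c_0>0$, circuits of size $2^{c_0n}$ cannot distinguish the two.

To our knowledge, the best algorithm for LPN takes time $2^{O(n/\log n)}$ [2]. Continuous LWE with these parameters admits a dimension-preserving quantum reduction from worst-case lattice problems [3].

**Theorem 5.4 (Computational lower bound).** *The following hold for instances with $K=2$, uniform arrivals and orthonormal cluster vectors.*

*(a) Suppose Assumption 5.2 holds, and let $0<\delta<1-\frac1{2\alpha}$. There are $\nu=\nu(\alpha,\delta)>0$ and a sequence of pairs $(d,m)$, with $m\to\infty$ and $m\le\log^2d$, for which the following holds. Whenever $ud^4\le T\le d^{m^\delta}$, every algorithm with running time at most $d^{m^\delta}$ has*

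$$R(T)\ge\exp(\log^\nu d)\sqrt{uT}$$

*on some instance with $\epsilon=0$.*

*(b) Suppose Assumption 5.3 holds. There is $c=c(c_0)>0$ such that the following holds for every fixed $m\ge2$ and all large $d$. Let $A=c\sqrt m/\log m$. Whenever $ud^4\le T\le d^A$, there is $\epsilon\le\sqrt{u/T}$ for which every algorithm with running time at most $d^A$ has*

$$R(T)\ge d^{\,c/(\sqrt m\log m)}\big(\epsilon T+\sqrt{uT}\big)$$

*on some instance.*

For $u\ge md$, the exponential-time baseline has regret $\tilde O(\epsilon T+\sqrt{uT})$ on these instances. The obstacle is therefore purely computational. Taking $u$ and $T$ to be large powers of $d$ in (a) shows that no $\mathrm{poly}(d,m,u,T)$-time algorithm guarantees

$$R(T)\le \mathrm{poly}(m,L)\sqrt{uT}+\mathrm{poly}(d,m,L)\,(\sqrt T+u).$$

Theorem 5.1 rests on the following estimation guarantee.

**Lemma 5.5 (Collaborative regression without regularity).** *Suppose Algorithm 2 receives $N\le T$ rounds collected under a fixed randomized policy. Let $\Sigma_i=\mathbb E[\mathbb 1\{i_t=i\}x_tx_t^\top]$. Then its outputs lie in the unit ball and satisfy*

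$$\mathbb E\sum_i\|\hat\theta_i-\theta_i\|_{\Sigma_i}^2\le\mathcal E(N).$$

*Proof sketch.* The proof has three parts.

**1. Finding a tensor.** By (2), Step 4 finds $P$ for which $\sum_{i\in U}\Phi_i(\theta_i,s)[P]$ grows by a large factor between $s=1$ and $s=s_*$.

**2. Growth forces a good candidate.** For any tensor, $\Phi_i(\theta_i,s)[P]$ grows by a factor of at most $45^m$ before $s$ reaches the distance from $\theta_i$ to $\mathcal L_i(P)$. So the growth comes from users who are decoded well, and the $h_i$-weighted average of the squared errors is $2^{O(m)}$.

**3. Accounting.** The acceptance rule turns this weighted average into a bound on the total error of the accepted users. Far more users are accepted than are spent as probes. A determinant argument bounds the number retired in Step 2.

## 6 Conclusion

With stochastic contexts, the regularity assumptions of CB can be removed in polynomial time for every fixed number of clusters, even under misspecification. Under cryptographic assumptions, they cannot be removed at a cost polynomial in the number of clusters. Three questions remain open: (1) the correct exponent between $\sqrt m$ and $m$; (2) whether the upper bound extends to adversarial contexts; and (3) the optimal dependence on $K$ and $m$ in the first two terms of (3).

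# Appendix

## A Proof of Theorem 5.1

For a randomized policy $\pi$, let $v(\pi)=\mathbb E_\pi x^\top\theta_i$, where the expectation also covers a fresh context. Let $\hat v_e(\pi)$ be the same quantity with the estimates used in epoch $e$. Let $\pi^*$ maximize $v$, and put

$$\operatorname{Reg}(\pi)=v(\pi^*)-v(\pi),\qquad Z_e=\sup_\pi\Big(|\hat v_e(\pi)-v(\pi)|-\tfrac14\operatorname{Reg}(\pi)\Big).$$

Then $Z_e\ge0$ and $Z_1\le1$. Let $p_e$ be the policy of epoch $e$. Averaging (1) under any $\pi$ and using the definition of $Z_e$ twice gives

$$0\le\mathbb E_\pi\|x\|^2_{V_{p_e}^\dagger}\le2\kappa+\gamma_e\Big(\tfrac54\operatorname{Reg}(\pi)-\tfrac34\operatorname{Reg}(p_e)+2Z_e\Big). \tag{4}$$

Taking $\pi=\pi^*$ yields

$$\operatorname{Reg}(p_e)\le\tfrac83\big(\kappa/\gamma_e+Z_e\big). \tag{5}$$

Let $\Delta_i$ be the error of the estimate computed at the end of epoch $e$. For every available arm,

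$$|x^\top\Delta_i|\le\frac{\|x\|^2_{V_{p_e}^\dagger}}{8\gamma_e}+2\gamma_e\|\Delta_i\|^2_{V_{p_e}}.$$

Average this under $\pi$ and apply (4). Since $5/32\le1/4$,

$$Z_{e+1}\le\frac{Z_e}4+\frac\kappa{4\gamma_e}+2\gamma_e\sum_i\|\Delta_i\|^2_{\Sigma_i},$$

where $\Sigma_i$ is defined by $p_e$.

Put $\xi_e=\sqrt{\kappa\mathcal E(2^e)}=\kappa/\gamma_e$. Lemma 5.5, applied conditionally on the earlier epochs, gives $\mathbb EZ_{e+1}\le\mathbb EZ_e/4+3\xi_e$. We have $\xi_1\ge1$ and $\xi_e\le\sqrt2\,\xi_{e+1}$, so induction gives $\mathbb EZ_e\le8\xi_e$.

The true regret of a round exceeds its linear regret by at most $2\epsilon$. By (5),

$$R(T)\le2\epsilon T+24\sum_{e:\,2^e\le2T}2^e\xi_e,$$

which is (3).

Algorithm 2 makes at most $u$ iterations. Once the local statistics are formed, each iteration takes $ud^{O(m)}\mathrm{poly}(L)$ operations. There are $O(L)$ epochs, which gives the running time. ∎

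## B Proof of Theorem 5.4

### B.1 From encoders to bandit instances

An *encoder* with parameters $(d_0,\Delta_0,\xi,\eta)$ maps a sign $y$ and fresh oracle samples to a vector $z$ in the unit ball of $\mathbb R^{d_0}$. It must have two properties.

- Under the null oracle, the law of $z$ does not depend on $y$.
- Under the planted oracle, there is a unit vector $\vartheta$, depending only on the secret, with $\mathbb P(|\vartheta^\top z-\Delta_0y|>\xi\Delta_0)\le\eta$ for both signs $y$.

**Lemma B.1.** *Let $r\ge2$ be an integer, and suppose*

$$\xi\le r^{-1/2},\qquad u(r\eta)^m\le\tfrac1{10},\qquad \max\{md_0,\ r,\ 1/\Delta_0\}\le d,\qquad T\ge ud^4 .$$

*Put $\Delta=\frac14\sqrt{ur/T}$ and $\epsilon=\xi\Delta$. Suppose an algorithm has $R(T)\le\frac{\sqrt r}{25}(\epsilon T+\sqrt{uT})$ on all $\epsilon$-misspecified instances of the kind in Theorem 5.4. Then one run of it, with $urm$ encoder calls, distinguishes the oracles with advantage more than $1/10$.*

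*Proof.* For each $i\in[u]$ and $l\in[r]$, draw a uniform sign $y_{il}$ and $m$ independent encodings $z^1_{il},\dots,z^m_{il}$ of it. Set

$$x_{il}=\frac\Delta{\Delta_0}\big(z_{il}^1,\dots,z_{il}^m\big),$$

padded with zeros to dimension $d$. The hypotheses give $\|x_{il}\|_2\le1$ and $\Delta\le1/4$.

In each round, draw $(i,l)$ uniformly and offer the arms $\pm x_{il}$ to user $i$. Return a reward in $\{\pm1\}$ with mean $\pm\Delta y_{il}$. If the algorithm exceeds its time bound, play arbitrarily. The distinguisher outputs 1 if the worse arm is chosen in a uniformly random round.

*Planted oracle.* Let $\theta^j$ equal $\vartheta$ in block $j$ and zero elsewhere. These vectors are orthonormal. Call block $j$ good for user $i$ if all of $z^j_{i1},\dots,z^j_{ir}$ meet the encoder's accuracy bound. Given the secret and the signs, blocks are bad independently, each with probability at most $r\eta$.

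So with probability at least $9/10$, every user has a good block. Assign each user to the cluster of one such block. The simulation is then a valid $\epsilon$-misspecified instance.

Since $\epsilon T\le\sqrt{uT}/4$, the regret on this instance is at most $\sqrt{urT}/20=\Delta T/5$. Each wrong choice costs $2\Delta$. The distinguisher therefore outputs 1 with probability at most $1/10+1/10$.

*Null oracle.* The signs are now independent of all feature vectors. Fix a round with pair $(i,l)$, and condition on the features, the arrival sequence and all other signs.

Each earlier visit to $(i,l)$ adds $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ to the KL divergence between the histories under $y_{il}=1$ and $y_{il}=-1$. The expected number of such visits is at most $T/(ur)$. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $\sqrt{3/32}<1/3$. The worse arm is therefore chosen with probability at least $1/3$.

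The advantage is at least $1/3-1/5>1/10$. ∎

### B.2 Proof of part (a)

Choose $\nu>0$ with $\alpha\delta+(1+3\nu)/2<\alpha$. Let $q$ be the least odd integer with $q\ge n^\nu$. To encode $y$, draw $q$ samples and form the $(n+1)q$ signs $(a_k,\,yb_k)_{k\le q}$.

The parity $\prod_{l\in J}a_l$ is a function of $\sum_{l\in J}a_l$. This sum takes at most $\sqrt{nq}+1$ values in $[-\sqrt{nq},\sqrt{nq}]$. Let $f$ be the polynomial of degree at most $\sqrt{nq}$ that interpolates the parity at those values. Lagrange's formula gives $|f|\le(n+1)n^{\sqrt{nq}}$ on $[-n,n]$.

Substitute the $q$ quantities $yb_k\,f(\sum_{l\in J}a_{kl})$ into the multilinear polynomial for majority. The result is a polynomial $F$ in the $(n+1)q$ signs, of degree at most $t=\lceil q(1+\sqrt{nq})\rceil$. By Hoeffding's inequality, for large $n$,

$$\mathbb P(F\ne y)\le2qe^{-q/2}+e^{-q/8}\le e^{-q/10}=:\eta .$$

On the cube, $|F|\le B$ for a known $B=n^{O(t)}$. By Parseval's identity, the multilinear coefficient vector of $F$ also has norm at most $B$.

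Let $z$ list all $d_1=n^{O(t)}$ multilinear monomials of degree at most $t$, divided by $\sqrt{d_1}$, followed by one zero. Let $\vartheta$ list the coefficients of $F/B$, followed by one entry that makes it a unit vector. This is an encoder with $d_0=d_1+1$, $\Delta_0=1/(B\sqrt{d_1})$ and $\xi=0$. The null property holds because the signs $yb_k$ are then uniform and independent of everything else.

Take $m=\lceil n^\alpha\rceil$, $r=\lfloor e^{q/20}\rfloor$ and $d=n^{Ct}$ for a large integer $C$. Then $\log d=\Theta(n^{(1+3\nu)/2}\log n)$. For large $n$ we have

$$m\le\log^2d,\qquad d^{m^\delta}=2^{o(n^\alpha)},\qquad u(r\eta)^m\le ue^{-qm/20}\le\tfrac1{10},\qquad \frac{\sqrt r}{25}\ge\exp(\log^\nu d).$$

By Lemma B.1, an algorithm violating (a) gives a distinguisher of size $2^{o(n^\alpha)}$. This contradicts Assumption 5.2. ∎

### B.3 Proof of part (b)

Fix $m$ and let $n$ be large. Put

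$$t=\lceil n/\sqrt m\rceil,\qquad h=\frac{t^2}{2592\,n},\qquad r=\lfloor e^{h/4}\rfloor,\qquad \xi=r^{-1/2}.$$

For one sample $(a,b)$, set $b'=b+\pi\mathbb 1\{y=-1\}$ and $g=6\sqrt n\,w^\top a$. Under the null oracle, $b'$ is uniform and independent of $y$. Under the planted oracle, $\cos(b'-g)=y\cos\zeta$, which has mean $ye^{-1/2}$.

Define

$$\phi(a,b')=\frac1{\sqrt{t+1}}\Big((\cos b',\sin b')\otimes\big(a/(2\sqrt n)\big)^{\otimes k}\Big)_{k=0}^t$$

if $\|a\|_2\le2\sqrt n$, and $\phi=0$ otherwise. Written in an orthonormal basis of symmetric tensors, $\phi$ has dimension $d_0=2\binom{n+t}t$ and norm at most 1.

When $\|a\|_2\le2\sqrt n$, the degree-$t$ Taylor polynomial of $g\mapsto\cos(b'-g)$ equals $B\sqrt{t+1}\,\vartheta^\top\phi$. Here $\vartheta$ is a unit vector depending only on $w$, and

$$B^2=\sum_{k\le t}\Big(\frac{(12n)^k}{k!}\Big)^2\le(t+1)\Big(\frac{12en}t\Big)^{2t}.$$

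If also $|g|\le t/6$, the Taylor error is at most $|g|^{t+1}/(t+1)!\le2^{-t}\le\xi/4$. These two conditions fail with total probability at most $e^{-n/2}+2e^{-h}\le3e^{-h}$.

Let $z$ be the average of $\phi$ over $r^2$ independent samples. By Hoeffding's inequality, the average of $\cos\zeta$ is within $\xi/4$ of $e^{-1/2}$ except with probability $2e^{-r/32}$. Since $\xi/2\le\xi e^{-1/2}$, we obtain an encoder with

$$\Delta_0=\frac{e^{-1/2}}{B\sqrt{t+1}},\qquad \eta=3r^2e^{-h}+2e^{-r/32}.$$

For large $n$ we have $r\eta\le4e^{-h/4}$, and hence $(r\eta)^m\le4^me^{-n/10368}$.

The logarithms of $md_0$, $1/\Delta_0$ and $r$ are all $O(n\log m/\sqrt m)$. Given $d$, take $n=\lfloor c'\sqrt m\log d/\log m\rfloor$, with $c'$ small enough that these three quantities are at most $d$. Then

$$r=d^{\,\Omega(1/(\sqrt m\log m))},\qquad d^A\le e^{(c/c')(n+1)}.$$

For small $c$, the hypotheses of Lemma B.1 hold. An algorithm violating (b) then gives a distinguisher of size $d^{O(A)}\le2^{c_0n}$. This contradicts Assumption 5.3. ∎

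### B.4 The statistical lower bound

Let $\Delta=\frac14\sqrt{u/T}$. Take uniform arrivals, arms $\pm\Delta e_1$, and $\theta_i=y_ie_1$ with independent uniform signs $y_i$. The null calculation in Lemma B.1, with $r=1$, gives $R(T)\ge\sqrt{uT}/6$.

Next take $\theta_i=0$, arms $\pm e_1$, and $\mu_t(i,\pm e_1)=\pm\epsilon y_t$ with independent uniform signs $y_t$. The average regret is $\epsilon T$.

## C Proof of the Key Lemma 5.5

We use Lemmas D.1–D.5 from Appendix D. All outputs lie in the unit ball, so the loss $\sum_i\|\hat\theta_i-\theta_i\|^2_{\Sigma_i}$ never exceeds 4. This settles the case $N<m+2$. It also lets us discard events of probability $O(1/T)$.

Condition on the design and on the rewards of block 0, and assume the event of Lemma D.1. If user $i$ has output $\theta$, call $\beta_i\|\theta-\theta_i\|_i^2$ the user's *cost*. By Lemma D.1, the loss is at most $4(m+2)/N$ times the total cost. Put $\beta=\sum_i\beta_i\le u\lambda+N\epsilon^2$. It suffices to bound the expected total cost by $2^{O(m)}\beta+d^{O(m)}L$.

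Both $\theta_i$ and the output lie in $\mathcal B_i$, so

$$\text{cost of user }i\le4C_0(\beta_i+d). \tag{6}$$

This settles the case $d\le s_*^2$. Assume from now on that $d>s_*^2$.

Consider an iteration that reaches Step 3. Sums below are over $i\in U$. We have $\sum_i\ell_i=D$, $S_i\preceq\ell_iS$ and $\ell_i\le\tau$. By Lemma D.2(iv),

$$h_i\le\Lambda S_i[P]\le\Lambda\tau,\qquad \sum_ih_i\le\Lambda. \tag{7}$$

Since also $\omega\tau\le1$ and $\beta_i\ge1$, the probabilities in Steps 3 and 6 are at most one.

**1. Finding a tensor.** Let $G(s)=\sum_i\mathbb E\hat F_i(s)$. Call the iteration *accurate* if

$$\big\|S^{-1/2}(\hat G(s)-G(s))S^{-1/2}\big\|\le\frac1{4\Lambda}\qquad\text{for }s\in\{1,s_*\}.$$

No user in $U$ has been a probe before, so the rewards of these users in blocks $1,\dots,m$ are unused. Given the past, $\hat G(s)$ is therefore a sum of independent terms with total mean $G(s)$. By Lemma D.3,

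$$\mathbb E\big\|S^{-1/2}(\hat G(s)-G(s))S^{-1/2}\big\|_F^2\le\sum_i\frac{\Lambda\ell_i^2}{\omega\ell_i}=\frac{\Lambda D}\omega .$$

By Markov's inequality, the iteration is inaccurate with conditional probability at most $32\Lambda^3D/\omega=\Lambda^{-3}$.

Rescale $P^*$ so that $S[P^*]=1$. By (2), Lemma D.3 and Lemma D.2(iv),

$$(G(s_*)-\sigma G(1))[P^*]\ge\big(17^{-m}s_*^2-17^m\sigma\big)\sum_i\Phi_i(\theta_i,1)[P^*]\ge\sigma/\Lambda .$$

In an accurate iteration, the objective of Step 4 is estimated to within $(1+\sigma)/(4\Lambda)\le\sigma/(2\Lambda)$ at every feasible point. Hence $G(s_*)[P]\ge\sigma G(1)[P]$. Write $\varphi_i=\Phi_i(\theta_i,1)[P]$. Lemma D.3 then gives

$$\sum_i\Phi_i(\theta_i,s_*)[P]\ge2\cdot4500^m\sum_i\varphi_i. \tag{8}$$

**2. Reusing the validation block.** Call the iteration *clean* if the conclusion of Lemma D.5 holds for every $i\in U$. The rewards in block $m+1$ are used repeatedly, so Lemma D.5 does not apply directly.

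Fix $i$ and consider an auxiliary run, with the same data and coins, in which $i$ is never accepted. Its tensors do not depend on $r_{i,m+1}$. They agree with the tensors of the real run up to and including the iteration in which $i$ retires.

Each run has at most $u$ iterations. Apply Lemma D.5 to every user and every iteration of that user's auxiliary run. The expected number of unclean iterations in the real run is then at most $1/T$.

**3. The weighted error.** Call an iteration *good* if it is accurate and clean. Consider a good iteration and let $\hat\rho_i=\|\hat\theta_i-\theta_i\|_i$. Lemmas D.4, D.5 and D.2(i) give

$$\Phi_i(\theta_i,\hat\rho_i)[P]\le4500^m\varphi_i. \tag{9}$$

If $\hat\rho_i\le s_*$, parts (ii) and (iii) of Lemma D.2 give

$$\Phi_i(\theta_i,s_*)[P]\le\varphi_i+3^mh_i,\qquad \hat\rho_i^2h_i\le s_*^2h_i .$$

If $\hat\rho_i>s_*$, parts (i) and (ii) together with (9) give

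$$\Phi_i(\theta_i,s_*)[P]\le4500^m\varphi_i,\qquad \hat\rho_i^2h_i\le ms_*^2\,\Phi_i(\hat\theta_i,\hat\rho_i)[P]\le ms_*^2\,3^m\,4500^m\varphi_i .$$

Sum the first inequality of each case over users and compare with (8). This gives $4500^m\sum_i\varphi_i\le3^m\sum_ih_i$. We also have $\sum_i\varphi_i\ge S[P]/\Lambda=1/\Lambda$. Summing the second inequality of each case, we conclude that

$$\sum_ih_i\ge\frac1\Lambda,\qquad \sum_i\hat\rho_i^2h_i\le C_m\sum_ih_i,\qquad C_m=s_*^2(1+m9^m)=2^{O(m)}. \tag{10}$$

**4. Accepted users.** Given everything that precedes the coins of Step 6,

$$\mathbb E\sum_{\text{accepted}}\beta_i=\frac{\sum_ih_i}{\Lambda\tau},\qquad \mathbb E\sum_{\text{accepted}}\beta_i\hat\rho_i^2=\frac{\sum_i\hat\rho_i^2h_i}{\Lambda\tau}.$$

Each user is accepted at most once, so the accepted weights $\beta_i$ sum to at most $\beta$ over the whole run. Together with (10), this has two consequences.

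- Users accepted in good iterations have expected total cost at most $C_m\beta$.
- The expected number of good iterations is at most $\Lambda^2\tau\beta$.

**5. The other users.** Let $I$ be the expected number of iterations that reach Step 3. By parts 1 and 2, the expected number of good iterations is at least $I/2-1$. Hence $I\le2\Lambda^2\tau\beta+2$.

Step 7 retires at most $\omega D+1=\Lambda^{-3}/\tau$ users per iteration in expectation. By (7), any iteration accepts at most $1/\tau$ users in conditional expectation. So the expected number of users who are retired in Step 7 or accepted in an inaccurate iteration is at most

$$\frac{2I}{\Lambda^3\tau}\le\frac{4\beta}\Lambda+4(\omega D+1).$$

It remains to count the users retired in Step 2. Such a removal multiplies $\det S$ by

$$\det\big(I_D-S^{-1/2}S_iS^{-1/2}\big)\le e^{-\ell_i}\le e^{-\tau},$$

and no other step increases $\det S$. The eigenvalues of $W_i$ lie in $[(2T)^{-1},2T]$. The map $(a,b)\mapsto(a,b-a\tilde\theta_i)$ and its inverse have norm at most 2. So while $U$ is nonempty, the eigenvalues of $S$ lie in $[(8T)^{-m},u(8T)^m]$. Step 2 therefore retires at most $1+O(DmL/\tau)=d^{O(m)}L$ users.

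By (6) and $\Lambda\ge d$, all users counted in this part have expected total cost $O(\beta)+d^{O(m)}L$. Any other user was accepted in an unclean iteration, and such an iteration occurs with probability at most $1/T$. ∎

## D Technical Lemmas and Their Proofs

The policy is fixed during an epoch. So, given the design $(i_t,x_t)_t$, the rewards are independent. For one user and one block, write

$$r=X\theta_i+\varepsilon+\eta .$$

Here $\varepsilon$ is deterministic with $\|\varepsilon\|_2^2\le\beta_i$. The entries of $\eta$ are independent, centered and 1-sub-Gaussian.

**Lemma D.1 (Designs and pilots).** *Let $n=\lfloor N/(m+2)\rfloor$. With probability at least $1-2/T$, for all $i$ and $k$,*

$$n\Sigma_i\preceq2V_{i,0},\qquad \tfrac14V_{i,0}\preceq V_{i,k}\preceq4V_{i,0},\qquad \theta_i\in\mathcal B_i .$$

*Proof.* We use the matrix Bernstein inequality [24]. It states that a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $b$ and with total variance of norm at most $v$, has norm above $x$ with probability at most $2d\exp(-x^2/(2v+2bx/3))$.

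After whitening by $n\Sigma_i+\lambda I$, the centered summands of $V_{i,k}$ have $b,v\le1/\lambda$. So $V_{i,k}$ lies between $\frac12$ and $\frac32$ times $n\Sigma_i+\lambda I$, except with probability $2de^{-\lambda/10}$. A union bound gives the first two claims.

Let $\Pi$ project onto the column space of $X=X_{i,0}$. Projection onto a convex set is 1-Lipschitz, so $\|X(\tilde\theta_i-\theta_i)\|_2\le\sqrt{\beta_i}+\|\Pi\eta\|_2$. A union bound over a $\frac12$-net gives $\|\Pi\eta\|_2^2=O(d+L)$, except with probability $1/(uT)$. The ridge term adds at most $4\lambda$. Hence $\|\tilde\theta_i-\theta_i\|_{V_{i,0}}^2=O(\beta_i+d)$. ∎

The remaining lemmas are conditional on the design and block 0. They assume the event of Lemma D.1 and $d>s_*^2$.

**Lemma D.2 (Comparing forms).**

*(i) For $0<s\le s'$,*

$$\Phi_i(\theta,s)\preceq\Phi_i(\theta,s')\preceq(s'/s)^{2m}\Phi_i(\theta,s),\qquad \Psi_i(\theta,s)\preceq m(s/s')^2\Phi_i(\theta,s').$$

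*(ii) If $\|\theta-\theta'\|_i\le s$, then $\Phi_i(\theta',s)\preceq3^m\Phi_i(\theta,s)$ and $\Psi_i(\theta',s)\preceq3^m\Psi_i(\theta,s)$.*

*(iii) For $s\ge1$, $\Phi_i(\theta,s)\preceq\Phi_i(\theta,1)+\Psi_i(\theta,s)$.*

*(iv) For $\theta\in\mathcal B_i$ and $s\in\{1,s_*\}$, $\Lambda^{-1}S_i\preceq\Phi_i(\theta,s)\preceq\Lambda S_i$ and $\Psi_i(\theta,s)\preceq\Lambda S_i$.*

*Proof.* Tensor products of positive semidefinite matrices are monotone in each factor.

Part (i) follows from the definitions and $s'^2E\preceq M_i(\theta,s')$.

For (ii), $\|b-a\theta'\|_i^2\le2\|b-a\theta\|_i^2+2s^2a^2$, so $M_i(\theta',s)\preceq3M_i(\theta,s)$.

For (iii), telescope over the slots, using $M_i(\theta,s)-M_i(\theta,1)\preceq s^2E$.

For (iv), pass to the scale $\sqrt{2C_0d}$ and shift the center there. This shows that $M_i(\theta,s)$ and $M_i(\tilde\theta_i,1)$ are within a factor $O(d)$ of each other. ∎

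**Lemma D.3 (Probes).** *For $s\in\{1,s_*\}$,*

$$17^{-m}\Phi_i(\theta_i,s)\preceq\mathbb E\hat F_i(s)\preceq17^m\Phi_i(\theta_i,s),\qquad \mathbb E\big\|S_i^{-1/2}\hat F_i(s)S_i^{-1/2}\big\|_F^2\le\Lambda .$$

*Proof.* Fix a block $k\in[m]$ and drop the indices. Put $H=XV^{-1}X^\top$, $\Delta=b-a\theta_i$ and $w=a\varepsilon-X\Delta$. Since $H^\circ$ has zero diagonal, $\mathbb EH^\circ[ar-Xb]=H^\circ[w]$.

We have $0\preceq H\preceq I$ and $X^\top HX\succeq X^\top X-\lambda I$. The diagonal entries of $H$ are at most $1/\lambda\le1/8$. Therefore

$$\tfrac14\|X\Delta\|_2^2-\tfrac\lambda2\|\Delta\|_2^2-\tfrac54\beta_ia^2\le H^\circ[w]\le2\|X\Delta\|_2^2+2\beta_ia^2 .$$

Also $\|\Delta\|_2^2-2a^2\le2\|b\|_2^2\le4\|\Delta\|_2^2+4a^2$. Using $\lambda\le\beta_i$, we obtain

$$\tfrac14\|\Delta\|_V^2+\beta_ia^2\le\beta_i\,\mathbb E\hat Q[a,b]\le4\|\Delta\|_V^2+11\beta_ia^2 .$$

By Lemma D.1, $\mathbb E\hat Q$ is within a factor 16 of $M_i(\theta_i,1)$. Hence $\mathbb E\hat Q+s^2E$ is within a factor 17 of $M_i(\theta_i,s)$. The blocks are independent, which proves the first claim.

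For the second claim,

$$\beta_i(\hat Q-\mathbb E\hat Q)[a,b]=2a\,\eta^\top H^\circ w+a^2H^\circ[\eta].$$

Here $\|H^\circ\|\le1$ and $\mathbb E(H^\circ[\eta])^2\le2\|H^\circ\|_F^2\le2d$. If $M_i(\theta_i,1)[a,b]\le1$, then $|a|\le1$ and $\|w\|_2^2=O(\beta_i)$, so $\mathbb E(\hat Q[a,b])^2=O(d)$.

By polarization, $\hat Q+s^2E$ whitened by $M_i(\theta_i,1)$ has expected squared Frobenius norm $O(d^3)$. Whitening by $M_i(\tilde\theta_i,1)$ instead costs a factor $O(d^2)$. Frobenius norms multiply under tensor products, so independence gives the bound $(Cd^5)^m\le\Lambda$. ∎

For a tensor $P$, define

$$\rho_i(P)=\max\Big\{2,\ \min_{\theta\in\mathcal L_i(P)}\|\theta-\theta_i\|_i\Big\}.$$

**Lemma D.4 (Decoding).** *Every tensor $P$ satisfies $\Phi_i(\theta_i,\rho_i(P))[P]\le45^m\,\Phi_i(\theta_i,1)[P]$.*

*Proof.* Write $\rho=\rho_i(P)$. If $\rho=2$, use Lemma D.2(i). Suppose $\rho>2$.

Choose $\theta^\circ$ with $W_i^{1/2}(\theta^\circ-\tilde\theta_i)\in\mathcal G^d$ and $\|\theta^\circ-\theta_i\|_i\le1$. In each slot, use the coordinates $a$ and $W_i^{1/2}(b-a\theta^\circ)$. All these coordinate functionals belong to $\mathcal F_i$. In these coordinates, $M_i(\theta^\circ,s)=\operatorname{diag}(s^2,1,\dots,1)$.

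A *fiber* of $P$ is obtained by fixing one coordinate in all slots but one. Each fiber is one of the vectors $(a,b)$ used to build $\mathcal L_i(P)$. Projection onto $\mathcal B_i$ does not increase the distance to $\theta_i$, so $\|b/a-\theta_i\|_i\ge\rho$ whenever $a\ne0$. Every fiber therefore satisfies $\|b-a\theta^\circ\|_i\ge\rho|a|/2$, and hence

$$M_i(\theta^\circ,\rho)[a,b]\le5\,M_i(\theta^\circ,1)[a,b].$$

A tensor product of these diagonal forms, evaluated at $P$, is a nonnegative combination of the values of any one factor on the fibers along its slot. So we may replace $\rho$ by 1 one slot at a time, at a cost of 5 per slot:

$$\Phi_i(\theta^\circ,\rho)[P]\le5^m\,\Phi_i(\theta^\circ,1)[P].$$

Moving the center to $\theta_i$ on both sides costs $9^m$, by Lemma D.2(ii). ∎

**Lemma D.5 (Selection).** *If $P$ is independent of $r_{i,m+1}$, then the vector selected in Step 5 satisfies $\|\hat\theta_i-\theta_i\|_i\le10\rho_i(P)$ with probability at least $1-1/(u^2T)$.*

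*Proof.* Let $v_\theta=X_{i,m+1}(\theta-\theta_i)$. Except with probability $2\Lambda e^{-\lambda/2}\le1/(u^2T)$, every $\theta\in\mathcal L_i(P)$ satisfies

$$|(\varepsilon+\eta)^\top v_\theta|\le2\sqrt{\beta_i}\,\|v_\theta\|_2 .$$

The selected vector minimizes $\|v_\theta\|_2^2-2(\varepsilon+\eta)^\top v_\theta$ over the list. Completing squares gives $\|v_{\hat\theta_i}\|_2\le\|v_\theta\|_2+4\sqrt{\beta_i}$ for every $\theta$ in the list. By Lemma D.1,

$$\|\hat\theta_i-\theta_i\|_i\le\frac{2\big(\|v_{\hat\theta_i}\|_2+2\sqrt\lambda\big)}{\sqrt{\beta_i}}\le4\|\theta-\theta_i\|_i+12 .$$

Take $\theta$ closest to $\theta_i$ and use $\rho_i(P)\ge2$. ∎
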